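Claude

*Autonomous unpublished manuscript*

Article

# The Worst-Case Error of Constrained $L_q$-Type Covariance Estimation

**Abstract:** A covariance matrix with a low-rank part and a sparse part can be estimated by least squares, with a Schatten-$q$ penalty on the first part, an $L_q$ penalty on the second, and positive semi-definite constraints on both. We study the worst-case error of the global minimizer. Suppose that the covariance matrix has bounded spectrum, an incoherent low-rank part and a row-sparse remainder, and that the input matrix has spectral error $\delta$ and correspondingly small entrywise errors. We prove a Frobenius error bound of order $\delta^{1/(2-q)}$ for $0<q\le1$. For $q<1$ and dimension at least a large power of $1/\delta$, an example shows that no choice of the two tuning levels improves this order. Thus $q=1/2$ gives $\delta^{2/3}$, while the convex choice $q=1$ gives $\delta$. A polynomial loss also occurs for the sample covariance matrix of independent bounded vectors, when $q<2/3$, the sample size is $p^{1+\gamma}$ with $0<\gamma\le1/15$, and the tuning levels are non-random.

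**Keywords:** high-dimensional covariance matrix; constrained $L_q$-type regularization; lower bound; matrix rigidity

**MSC:** 62H12; 90C26

## 1. Introduction

In a factor model, the $p\times p$ covariance matrix has the form $\Sigma=L^o+S^o$, where $L^o$ has low rank and $S^o$ is sparse. Given an input matrix $\widetilde\Sigma$, such as the sample covariance matrix or a robust substitute, Wang, Kong, Wang and Yang [1] proposed the estimator $\widehat\Sigma=\widehat L+\widehat S$ obtained from

$$\min_{L,S\in\mathbb S^p_+}F(L,S):=\frac12\|L+S-\widetilde\Sigma\|_F^2+\lambda_L\|L\|_q^q+\sum_{u\ne v}\lambda^S_{uv}|S_{uv}|^q. \tag{1}$$

They derived optimality conditions and an algorithm, and they recommended $q=1/2$. Their simulations generally favor this choice over the convex relaxation, but they gave no bound on the estimation error. We ask how good such a bound can be. Throughout, we assume that

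$$\lambda_S\le\lambda^S_{uv}\le2\lambda_S\quad\text{for all }u\ne v,$$

and we call $\lambda_L,\lambda_S>0$ the tuning levels. This covers the adaptive weights of [1] whenever the variance estimates agree within a factor of two. In our examples, all variances are equal.

The convex case is well understood. References [2,3] proved exact recovery without noise, and References [4–6] obtained error bounds linear in the noise level. For a single concave penalty, References [7,8] obtained error bounds for global minimizers. The natural tuning level for a single $L_q$ penalty is the noise level raised to the power $2-q$, and this suggests that (1) should also have an error linear in the noise. References [9,10] analyzed non-convex methods for low-rank plus sparse matrices, but their guarantees concern particular algorithms. In noiseless compressed sensing, Reference [11] showed that $L_1$ minimization can beat $L_q$ minimization by a constant factor in the weak recovery threshold. We are not aware of an earlier error rate, upper or lower, for global minimizers of (1) with $q<1$.

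The obstacle is that the errors in $L$ and $S$ can cancel. Reference [12] connected such cancellation with matrix rigidity and showed that problems with hard rank and sparsity constraints may have no solution. References [13,14] proved that Walsh–Hadamard matrices and other Kronecker powers are sums of a low-rank and a sparse matrix. Our examples are inspired by this fact. They require a positive semi-definite low-rank term with controlled eigenvalues, which we construct directly.

Our results are as follows.

- For bounded-spectrum, incoherent, row-sparse models, the error of (1) is at most of order $\delta^{1/(2-q)}$ when the tuning levels are linear in the input error $\delta$ (Theorem 1). For $q<1$, this bound fails without the constraint $S\succeq0$.
- For every $q<1$, in sufficiently high dimension, the bound is attained for all tuning levels (Theorem 2). For a suitable rank, one input defeats all tuning levels, even those chosen with knowledge of $\Sigma$.
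- For $q<2/3$, non-random tuning levels and $n=\lfloor p^{1+\gamma}\rfloor$ with $0<\gamma\le1/15$, the estimator is polynomially worse than its convex version in the worst case over bounded independent observations (Theorem 3).

Section 2 fixes the notation. Sections 3 and 4 state the upper and lower bounds, and Section 5 treats sampling noise. Section 6 discusses the scope of the results, and Section 7 contains the proofs.

## 2. Notations and Preliminaries

The cone of positive semi-definite matrices is $\mathbb S^p_+$. We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $\|X\|_q^q=\sum_i\sigma_i(X)^q$. Entrywise quantities are $|X|_q^q=\sum_{u,v}|X_{uv}|^q$, the largest modulus $|X|_{\max}$, and the number $|X|_0$ of non-zero entries. The matrix $X_\Gamma$ agrees with $X$ on the index set $\Gamma$ and vanishes elsewhere. The set of diagonal positions is $D$, and $J_k$ is the $k\times k$ matrix of ones. Positive constants $c,C$ depend only on $q$ and may change between lines. Put

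$$R(A,B)=\lambda_L\|A\|_q^q+\lambda_S|B_{D^c}|_q^q .$$

The penalty in (1) lies between $R(L,S)$ and $2R(L,S)$.

Let $0<q\le1$. We use the following standard facts.

**(F1)** A vector $x$ with at most $k$ non-zero coordinates satisfies $|x|_q^q\le k^{1-q/2}\|x\|_2^q$.

**(F2)** At most $t^{-q}|x|_q^q$ coordinates of $x$ exceed $t$ in modulus. Deleting them leaves $x'$ with $|x'|_1\le t^{1-q}|x|_q^q$ and $\|x'\|_2^2\le t^{2-q}|x|_q^q$. In particular, for any real $k>0$, one can delete at most $k$ coordinates so that $\|x'\|_2^q\le k^{q/2-1}|x|_q^q$.

**(F3)** For $k>0$ and $x\in\mathbb R$,
$$\int_0^\infty\min\{x^2,kt^2\}\,t^{q-3}\,dt=\frac{2}{q(2-q)}\,k^{1-q/2}|x|^q .$$

**(F4)** We have $\|X+Y\|_q^q\le\|X\|_q^q+\|Y\|_q^q$, and $X\succeq Y\succeq0$ implies $X^q\succeq Y^q$. These are the Rotfel'd and Löwner–Heinz inequalities [16].

**(F5)** Let $Y_1,\dots,Y_n$ be independent copies of $Y\in\mathbb R^p$, where $\|Y\|_2^2\le k$, $\|\mathbb EYY^T\|_2\le2$ and $k\log p\le n$. By the matrix Bernstein inequality [17], with probability at least $1-1/p$,
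$$\Big\|\frac1n\sum_iY_iY_i^T-\mathbb EYY^T\Big\|_2\le C\sqrt{\frac{k\log p}{n}} .$$

**(F6)** For a vector $\xi$ of independent uniform signs and a fixed matrix $Q$, the Hanson–Wright inequality [18] gives $|\xi^TQ\xi-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|_2x)$ with probability at least $1-2e^{-x}$.

## 3. An Error Bound for the Constrained Estimator

Let $P$ be the orthogonal projector onto the range of $L^o$, and let $\Gamma$ be the union of $D$ and the support of $S^o$.

**Definition 1.** *A pair $(L^o,S^o)\in\mathbb S^p_+\times\mathbb S^p_+$ belongs to $\mathcal M(m,d)$ if $\|L^o+S^o\|_2\le2$, $\max_uP_{uu}\le1/m$, and $\Gamma$ has at most $d$ positions in each row.*

With rank $r$ and the usual incoherence parameter $\mu$, one has $m=p/(\mu r)$. We write

$$\nu=m^{q/2-1}.$$

The input is $\widetilde\Sigma=\Sigma+E$, where $E$ is symmetric and

$$\|E\|_2\le\delta,\qquad |E|_{\max}\le\delta/\sqrt m. \tag{2}$$

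For a symmetric matrix $A$ with positive and negative parts $A_\pm\succeq0$, put $\eta(A)=\operatorname{tr}\big(P(A_+^q+A_-^q)\big)$. The next two lemmas replace the subgradient arguments used when $q=1$.

**Lemma 1.** *If $L^o\succeq0$ and $L^o+A\succeq0$, then $\|L^o+A\|_q^q-\|L^o\|_q^q\ge\|A\|_q^q-5\eta(A)$.*

**Lemma 2.** *Let $(L^o,S^o)\in\mathcal M(m,d)$, let $A,B$ be symmetric, and put $X=A+B$. Then:*

(i) $\eta(A)\le C\big(\nu|B|_q^q+(p/m)^{1-q/2}\|X\|_F^q\big)$.

(ii) $|B_\Gamma|_q^q\le\frac18|B|_q^q+C\big(d^{2-q}\|A\|_q^q+(pd)^{1-q/2}\|X\|_F^q\big)$.

**Theorem 1.** *For each $0<q\le1$ there are constants $C_1,C_2,C_3$ with the following property. Let $(L^o,S^o)\in\mathcal M(m,d)$ with $m\ge C_2d^2$, and let (2) hold with $0<\delta\le1/200$. If $\lambda_L\ge100\delta$ and $\lambda_S=C_1\nu\lambda_L$, then every global minimizer of (1) satisfies*

$$\|\widehat\Sigma-\Sigma\|_F\le C_3\sqrt{pd/m}\;\lambda_L^{1/(2-q)}.$$

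The choice $\lambda_L=100\delta$ gives the rate $\sqrt{\mu rd}\,\delta^{1/(2-q)}$. No lower bound on the non-zero eigenvalues or entries is required.

## 4. A Matching Lower Bound

The example has two ingredients: a perturbation that is fitted when the tuning levels are small, and a signal that is missed when they are large.

### 4.1. A Perturbation That Is Cheap to Fit

Let $N=2^h$, and index rows and columns by $\mathbb F_2^h$. For $\omega\in\mathbb F_2^h$, define

$$H_\omega=\bigotimes_{i=1}^h\left[\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\right]^{\omega_i},\qquad H=H_{\mathbf 1}.$$

These matrices are symmetric and orthogonal. They satisfy $H_\omega H_{\omega'}=H_{\omega+\omega'}$, and $\operatorname{tr}H_\omega=0$ for $\omega\ne0$. The entry $(H_\omega)_{uv}$ vanishes unless $u$ and $v$ agree outside the support of $\omega$.

Adding the identity to $H$ halves its rank, as noted in [15]. To extend this observation, we average over an intersecting code in the sense of [19].

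**Lemma 3.** *Let $M\ge2$ and $N=2^h\ge M^{45}$ be powers of two. There is a subspace $\mathcal C\subset\mathbb F_2^h$ with $M$ elements such that every element has at least $h/8$ zeros, and any two non-zero elements, equal or not, have at least $h/8$ ones in common.*

The group law shows that

$$\Pi=\frac1M\sum_{\omega\in\mathcal C}H_\omega \tag{3}$$

is an orthogonal projector that commutes with $H$. Its trace, and hence its rank, is $N/M$. Taking $N=m$, define

$$E_0=\delta\begin{pmatrix}0&H\\H&0\end{pmatrix}.$$

This matrix satisfies (2), and $\|E_0\|_F^2=2m\delta^2$.

**Proposition 1.** *Let $M\ge2$ and $m\ge M^{45}$ be powers of two. Then $E_0=A_0+B_0$, where*

$$A_0\succeq0,\qquad\|A_0\|_2=2M\delta,\qquad\|A_0\|_q^q+\nu|B_0|_q^q\le18\,m\,\delta^qM^{q-1}.$$

Consider the input $I+E_0$ with $q<1$ and small $\delta$. The inequality $x^2/2-\delta x+2\delta^{2-q}x^q\ge0$ holds for all $x\ge0$. Hence, once $\lambda_L$ and $\lambda_S/\nu$ exceed $2\delta^{2-q}$, the pair $(0,I)$ minimizes $F$ in each block separately. However, for $M$ a small multiple of $1/\delta$, the pair $(A_0,I+B_0)$ is feasible and fits the perturbation exactly. It beats $(0,I)$ as long as $\lambda_L$ and $\lambda_S/\nu$ are below $c\delta$.

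Only the constraint $S\succeq0$ prevents a larger $M$. Without it, fix $\delta$ and $\lambda_L$ as in Theorem 1 and let $M,m\to\infty$. The optimal value is then $o(\|E_0\|_F^2)$, so the error is $(1+o(1))\delta\sqrt{2m}$, and Theorem 1 fails.

### 4.2. A Lower Bound for All Tuning Levels

Let $p=2rm$ and $0<\theta\le1/2$. Define

$$Z_L=\frac{\theta}{2m}\,J_2\otimes I_r\otimes J_m,\qquad Z_S=\frac{\theta}{2\sqrt m}\,J_2\otimes I_{rm},\qquad Z=Z_L+Z_S,\qquad\Sigma=I+Z. \tag{4}$$

Then $(Z_L,I+Z_S)\in\mathcal M(m,2)$, the rank of $Z_L$ is $r$, and $\|Z_L\|_F=\|Z_S\|_F=\sqrt r\,\theta$. One can fit $Z$ with both components, with $L$ alone, or with $S$ alone. The three costs lead to the quantity

$$\kappa=\min\{\lambda_L+\lambda_S/\nu,\ \lambda_L/\nu,\ \lambda_S/\nu^2\}.$$

**Lemma 4.** *Let $m\ge4$. If $\|A+B-Z\|_F\le\sqrt r\,\theta/10$, then $R(A,B)\ge c\,\kappa\,r\theta^q$.*

**Theorem 2.** *For each $0<q<1$ there is $\varepsilon\in(0,1)$ with the following property. Let $0<\delta\le1/200$, let $m\ge\delta^{-45}$ be a power of two, and let $r$ be an integer with*

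$$1\le r\le r_0:=m\,\delta^{2-2/(2-q)}.$$

*Define $\Sigma$ by (4) with $\theta=\varepsilon\delta^{1/(2-q)}$, and extend $E_0$ by zeros to order $p=2rm$.*

(i) *For any tuning levels, at least one of the inputs $\Sigma$ and $\Sigma+E_0$ has the property that every global minimizer of (1) satisfies*

$$\|\widehat\Sigma-\Sigma\|_F\ge\frac{\varepsilon}{10}\sqrt r\,\delta^{1/(2-q)}. \tag{5}$$

(ii) *If $r\ge r_0/2$, then (5) holds for the input $\Sigma+E_0$, for all tuning levels and all global minimizers.*

Here $pd/m=4r$, so for small $\delta$ the two theorems match up to constants depending on $q$. On the same inputs, Theorem 1 with $q=1$ gives error $O(\sqrt r\,\delta)$.

## 5. The Sample Covariance Matrix of Bounded Data

We next show that ordinary sampling noise can also cause a polynomial loss. Let $\mathcal D_p$ be the class of centered distributions on $[-2,2]^p$ whose covariance is $L^o+S^o$ for some pair in $\mathcal M(p/2,2)$. Given independent observations, take $\widetilde\Sigma=n^{-1}\sum_iY_iY_i^T$.

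Suppose that $p\log p/n\to0$. By (F5) and Hoeffding's inequality, there is a constant $C_0$ such that, with probability at least $1-2/p$,

$$\|E\|_2\le\delta,\qquad|E|_{\max}\le\delta/\sqrt p,\qquad\text{where }\delta=C_0\sqrt{p\log p/n}. \tag{6}$$

Theorem 1 therefore gives error $O\big((p\log p/n)^{1/(4-2q)}\big)$ uniformly over $\mathcal D_p$. For $q=1$, this is $O(\sqrt{p\log p/n})$.

**Theorem 3.** *Fix $0<q<2/3$, $0<\gamma\le1/15$ and $\beta>2/(6-3q)$. Let $p\to\infty$ through powers of two, with $n=\lfloor p^{1+\gamma}\rfloor$. For any non-random tuning levels, which may depend on $p$, there is a distribution in $\mathcal D_p$ under which, with probability $1-o(1)$, every global minimizer of (1) satisfies*

$$\|\widehat\Sigma-\Sigma\|_F\ge(p/n)^\beta.$$

Since $2/(6-3q)<1/2$, the loss relative to $q=1$ is a power of $n/p$.

## 6. Discussion and Conclusions

Under the error bounds (2), the worst-case exponent of the constrained $L_q$ estimator is exactly $1/(2-q)$. Concave penalties reward concentrating the noise in a few large eigenvalues, and a sparse correction makes this possible. The constraint $S\succeq0$ limits the size of those eigenvalues and so determines the exponent.

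For bounded independent observations, the exponent is not determined exactly. At $q=1/2$, in the regime of Theorem 3, the worst-case error under the best non-random tuning lies between $(p/n)^{4/9+o(1)}$ and $(p/n)^{1/3-o(1)}$. Whether such observations cause a polynomial loss for $2/3\le q<1$ remains open.

The lower bounds concern global minimizers in very high dimension. They do not contradict the simulations in [1], and a local algorithm may stop at a stationary point that is more accurate than the global minimizer.

## 7. Proof

**Proof of Lemma 1.** For $t>0$, let $Q_-,Q_0,Q_+$ be the spectral projectors of $A$ for $(-\infty,-t]$, $(-t,t)$ and $[t,\infty)$. Put $Q(t)=Q_-+Q_+$, so that

$$\eta(A)=\int_0^\infty\operatorname{tr}(PQ(t))\,qt^{q-1}dt. \tag{7}$$

We claim that $\operatorname{tr}Q_-\le2\operatorname{tr}(PQ(t))$. Let $P'$ project onto the range of $(Q_-+Q_0)P$, and let $P''=Q_-+Q_0-P'$. Every $x$ in the range of $P''$ satisfies $Px=0$. Therefore

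$$0\le x^T(L^o+A)x=x^TAx\le t\big(\|Q_0x\|_2^2-\|Q_-x\|_2^2\big).$$

It follows that $\|Q_-P''\|_2^2\le1/2$, and hence $\operatorname{tr}(P'Q_-)\ge\frac12\operatorname{tr}Q_-$.

On the other hand, $\operatorname{tr}P'\le\operatorname{tr}P$ and $P'\succeq(Q_-+Q_0)P(Q_-+Q_0)$. Thus

$$\operatorname{tr}(P'Q_-)=\operatorname{tr}P'-\operatorname{tr}(P'Q_0)\le\operatorname{tr}P-\operatorname{tr}(PQ_0)=\operatorname{tr}(PQ(t)).$$

This proves the claim. Integrating it gives $\operatorname{tr}A_-^q\le2\eta(A)$.

By (F4), the matrix $(L^o+A_+)^q$ dominates both $(L^o)^q$ and $A_+^q$. We use the first bound on the range of $P$ and the second on its orthogonal complement:

$$\begin{aligned}\|L^o+A\|_q^q&\ge\operatorname{tr}(L^o+A_+)^q-\operatorname{tr}A_-^q\\&\ge\|L^o\|_q^q+\operatorname{tr}\big((I-P)A_+^q\big)-\operatorname{tr}A_-^q\\&=\|L^o\|_q^q+\|A\|_q^q-\operatorname{tr}(PA_+^q)-2\operatorname{tr}A_-^q .\end{aligned}$$

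The two subtracted terms total at most $5\eta(A)$. □

**Proof of Lemma 2.** (i) Let $B_u$ be row $u$ of $B$. Let $I_T$ be the coordinate projector onto $T=\{u:\|B_u\|_2>t/\sqrt m\}$. We have $\|PQ(t)\|_F\le\|PI_T\|_F+\|I_{T^c}Q(t)\|_F$ and $t^2Q(t)\preceq A^2$. Consequently,

$$t^2\operatorname{tr}(PQ(t))\le\frac{2t^2|T|}{m}+2\|I_{T^c}A\|_F^2\le4\sum_u\min\{\|B_u\|_2^2,t^2/m\}+4\|X\|_F^2 .$$

The left side is also at most $pt^2/m$, so $\|X\|_F^2$ may be replaced by $\min\{\|X\|_F^2,pt^2/m\}$. Now apply (7), (F3) and $\|B_u\|_2^q\le|B_u|_q^q$.

(ii) We use the leverage reweighting lemma of [20] in the following form. For a matrix $K$ of rank $\rho$ and $\alpha>0$, there is $w\in[0,1]^p$, with at most $\rho/\alpha$ coordinates different from 1, such that

$$\max_uw_uy_u^2\le\alpha\sum_uw_uy_u^2\quad\text{for all }y\text{ in the range of }K. \tag{8}$$

Here is a short proof. Parametrize the range by $y_u=g_u^Tz$ with $z\in\mathbb R^\rho$. For $\zeta>0$, put $G_w=\zeta I+\sum_uw_ug_ug_u^T$, and maximize $\alpha\sum_u\log w_u-\log\det G_w$ over $(0,1]^p$. The maximum is attained. At a maximizer, the numbers $w_ug_u^TG_w^{-1}g_u$ are at most $\alpha$, with equality when $w_u<1$. They sum to at most $\rho$, so at most $\rho/\alpha$ weights differ from 1. Cauchy–Schwarz gives $w_u(g_u^Tz)^2\le\alpha z^TG_wz$. A limit point of the maximizers as $\zeta\to0$ satisfies (8).

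Put $N_t(Y)=\sum_{u,v}\min\{Y_{uv}^2,t^2\}$, and take $\alpha=1/(32d)$. For a column $y$ of $K$, scale the vector $(\sqrt{w_u}\,y_u)_u$ down, if necessary, until its largest modulus is $t$. Then (8) gives

$$\min\{y_u^2,t^2\}\le\alpha\sum_v\min\{y_v^2,t^2\}\quad\text{whenever }w_u=1 .$$

Each row and each column contains at most $d$ positions of $\Gamma$. Counting the reweighted rows separately, we obtain

$$N_t(K_\Gamma)\le\tfrac1{32}N_t(K)+32\,d^2\rho t^2. \tag{9}$$

Write $A=K+A'$, where $K$ carries the eigenvalues of modulus greater than $dt$. Then $B=-K+(X-A')$. Apply $N_t(Y+Y')\le2N_t(Y)+2\|Y'\|_F^2$ before and after (9). This yields

$$N_t(B_\Gamma)\le\tfrac18N_t(B)+64\sum_i\min\{\sigma_i(A)^2,d^2t^2\}+5\|X\|_F^2 .$$

Since $N_t(B_\Gamma)\le pdt^2$, we may replace $\|X\|_F^2$ by $\min\{\|X\|_F^2,pdt^2\}$. Integration using (F3) proves (ii). □

**Proof of Theorem 1.** Put $A=\widehat L-L^o$, $B=\widehat S-S^o$, $X=A+B$ and $V=\|A\|_q^q+\nu|B|_q^q$.

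We first bound the noise term. The two constraints imply $-2I\preceq A\preceq X+2I$. By Weyl's inequality, every eigenvalue of $A$ above 4 is at most twice the corresponding eigenvalue of $X$. All other eigenvalues have modulus at most 4. Hence

$$\|A\|_F^2\le4\|X\|_F^2+16\|A\|_q^q,\qquad\|B\|_F^2\le10\|X\|_F^2+32\|A\|_q^q .$$

Apply $|x|\le x^2+|x|^q$ to the eigenvalues of $A$ and to the entries of $\sqrt mB$. Together with (2), this gives

$$\langle E,X\rangle\le\delta\big(\|A\|_*+|B|_1/\sqrt m\big)\le\delta\big(\|A\|_F^2+\|B\|_F^2+V\big)\le49\delta\big(\|X\|_F^2+V\big). \tag{10}$$

Let $\Delta$ be the penalty at $(\widehat L,\widehat S)$ minus the penalty at $(L^o,S^o)$. By subadditivity of $|x|^q$, its entrywise part is at least

$$\lambda_S|B_{\Gamma^c}|_q^q-2\lambda_S|B_\Gamma|_q^q=\lambda_S\big(|B|_q^q-3|B_\Gamma|_q^q\big).$$

For $C_1\ge1$, Lemmas 1 and 2 therefore imply

$$\frac{\Delta}{\lambda_L}\ge\Big(1-CC_1(d^2/m)^{1-q/2}\Big)\|A\|_q^q+\Big(\tfrac58C_1-C\Big)\nu|B|_q^q-CC_1(pd/m)^{1-q/2}\|X\|_F^q .$$

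Choose $C_1$, and then $C_2$, so that the first two coefficients in parentheses are at least $1/2$.

Optimality gives $\frac12\|X\|_F^2+\Delta\le\langle E,X\rangle$. Since $49\delta\le\lambda_L/2$ and $49\delta\le1/4$, inequality (10) yields

$$\tfrac14\|X\|_F^2\le C\lambda_L(pd/m)^{1-q/2}\|X\|_F^q ,$$

which is the assertion. □

**Proof of Lemma 3.** Write $M=2^j$, and take a uniformly random linear map from $\mathbb F_2^j$ to $\mathbb F_2^h$. In each coordinate, independently, the image of a non-zero vector is zero with probability $1/2$. The images of two non-zero vectors are both one with probability at least $1/4$. There are fewer than $M^2$ requirements, and by Hoeffding's inequality each fails with probability at most $e^{-h/32}$. Since $h\ge45j$, we have $M^2e^{-h/32}<1$. Some map therefore meets all requirements. It is injective, and its image is the required subspace. □

**Proof of Proposition 1.** Set

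$$A_0=\delta M\begin{pmatrix}I\\H\end{pmatrix}\Pi\begin{pmatrix}I&H\end{pmatrix}=\delta\sum_{\omega\in\mathcal C}\begin{pmatrix}H_\omega&H_{\omega+\mathbf 1}\\H_{\omega+\mathbf 1}&H_\omega\end{pmatrix}.$$

Its only non-zero eigenvalue is $2M\delta$, with multiplicity $m/M$. Thus $\|A_0\|_q^q\le2m\delta^qM^{q-1}$.

In $B_0=E_0-A_0$, the two copies of $H$ cancel. By Lemma 3, every remaining term $H_\omega$ or $H_{\omega+\mathbf 1}$ has at most $m^{15/8}$ non-zero entries. Hence $|B_0|_0\le4Mm^{15/8}$, while $\|B_0\|_F\le4\delta\sqrt{Mm}$. By (F1),

$$\nu|B_0|_q^q\le16\,Mm^{-1/16}\,m\delta^q\le16\,m\delta^q/M .$$

Adding the two bounds completes the proof. □

**Proof of Lemma 4.** We first show that, for any matrices $K,G$ of order $kg$ and any real $z$,

$$\|z\,I_k\otimes J_g-K-G\|_F^2\ge z^2g^2\big(k-\operatorname{rank}K-|G|_0/g^2\big). \tag{11}$$

Choose one row and one column from each of the $k$ groups, uniformly and independently. The selected submatrix of $zI_k\otimes J_g$ is $zI_k$. If $s$ non-zero entries of $G$ are selected, then the selected submatrix of $K+G$ has rank at most $\operatorname{rank}K+s$. By the Eckart–Young theorem, the squared distance between the two submatrices is at least $z^2(k-\operatorname{rank}K-s)$. Each entry is selected with probability $g^{-2}$, so taking expectations proves (11).

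The upper right blocks of $Z_L$ and $Z_S$ have this form, with $(k,g)=(r,m)$ and $(rm,1)$ respectively. In both cases $z^2g^2k=r\theta^2/4$. These blocks contain no diagonal positions.

Use (F2) to write $A=K+A'$ and $B_{D^c}=G+B'$, with $\operatorname{rank}K\le r/4$ and $|G|_0\le rm^2/4$. Apply (11) to the upper right blocks of $Z_L$, $K$ and $G-Z_S$. The last block has at most $rm^2/2$ non-zero entries, so

$$\|A'\|_F+\|B'\|_F+\sqrt r\,\theta/10\ge\sqrt r\,\theta/4 .$$

By (F2), this implies

$$\|A\|_q^q\ge cr\theta^q\quad\text{or}\quad|B_{D^c}|_q^q\ge cr\theta^q/\nu^2 .$$

Repeat the argument with $\operatorname{rank}K\le rm/4$ and $|G|_0\le rm/4$, applying (11) to the blocks of $Z_S$, $K-Z_L$ and $G$. Since $\operatorname{rank}(K-Z_L)\le rm/2$, we obtain

$$\|A\|_q^q\ge cr\theta^q/\nu\quad\text{or}\quad|B_{D^c}|_q^q\ge cr\theta^q/\nu .$$

Each combination of these alternatives gives $R(A,B)\ge c\kappa r\theta^q$. □

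**Proof of Theorem 2.** We begin with an upper bound on $\min F$ for the input $\Sigma+E_0$. Choose a power of two $M$ with $1/8<M\delta\le1/4$. Proposition 1 gives $B_0\succeq-I$ and $\|A_0\|_q^q+\nu|B_0|_q^q\le Cm\delta$. Let $I'$ be the identity on the $2m$ coordinates that carry $E_0$. The pairs

$$(Z_L+A_0,\ I+Z_S+B_0),\qquad(Z+E_0+\delta I',\ I-\delta I'),\qquad(0,\ \Sigma+E_0)$$

are feasible and have zero residual. Direct computation gives

$$\|Z_L\|_q^q=r\theta^q,\quad\|Z_S\|_q^q=\frac{r\theta^q}{\nu},\quad|Z_S|_q^q\le\frac{4r\theta^q}{\nu},\quad|Z_L|_q^q\le\frac{4r\theta^q}{\nu^2},$$

as well as $\|E_0+\delta I'\|_q^q\le m$ and $|E_0|_q^q\le2m/\nu$. Moreover, $r\theta^q\le m\delta$ because $r\le r_0$, and $\nu\le m^{-1/2}\le\delta$. The best of the three pairs therefore shows that

$$\min F\le C\kappa\,m\delta\quad\text{for the input }\Sigma+E_0. \tag{12}$$

For any input $\Sigma+E$, put $A=\widehat L$, $B=\widehat S-I$ and $W=A+B$. Comparison with $(0,I)$ gives

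$$R(A,B)\le\langle Z+E,W\rangle-\tfrac12\|W\|_F^2\le2r\theta^2+\langle E,W\rangle. \tag{13}$$

Suppose that (5) fails for some global minimizer, either with $E=0$, or with $E=E_0$ and $r\ge r_0/2$. In both cases, $\|W\|_F\le3\sqrt r\,\theta$ and $\|E\|_F\le2\sqrt r\,\theta/\varepsilon$. Then (13) gives $R(A,B)\le8r\theta^2/\varepsilon$, and Lemma 4 yields

$$\kappa\le C\theta^{2-q}/\varepsilon=C\varepsilon^{1-q}\delta .$$

Since $q<1$, we can choose $\varepsilon$ so small that (12) implies $\min F\le\|E_0\|_F^2/8$. Every global minimizer for the input $\Sigma+E_0$ then has residual at most $\|E_0\|_F/2$, and so

$$\|\widehat\Sigma-\Sigma\|_F\ge\tfrac12\|E_0\|_F=\sqrt{r_0/2}\;\delta^{1/(2-q)}.$$

This is stronger than (5). The case $E=0$ proves (i). The case $E=E_0$ contradicts the assumed failure and proves (ii). □

**Proof of Theorem 3.** We may assume that $\beta<1/2$. Put $a=\sqrt{p/n}$, $\ell=\log p$ and $m=p/2$, and take $\delta$ from (6). Note that $p^{-1/30}\le a=O(p^{-\gamma/2})$. We work on the event (6). All estimates are uniform in the tuning levels.

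*Case 1: $\kappa\le a^{4/3}\ell^{-2}$ or $\min\{\lambda_L,\lambda_S/\nu\}\le(a/\ell)^{2-q}$.*

Take $H$ of order $p$, and let $Y=\pm\sqrt p\,He_U$, with a uniform index $U$ and an independent uniform sign. Its coordinates are $\pm1$ and its covariance is $I$. Moreover, $E=H\Lambda H$ for a diagonal matrix $\Lambda$. We have

$$\|E\|_F^2=\frac{p^2}{n^2}\sum_{i,i'}\Big(\mathbf 1\{U_i=U_{i'}\}-\frac1p\Big).$$

Terms belonging to distinct unordered pairs are uncorrelated. The mean is therefore $p(p-1)/n$, and the variance is at most $2p^3/n^2$. Hence $\|E\|_F^2\ge pa^2/2$ with probability $1-o(1)$.

Let $M$ be the largest power of two with $b:=M^{3/2}a\ell^2\le1/8$. Then $M\asymp(a\ell^2)^{-2/3}$ and $M^{45}\le p$. Take $\Pi$ from (3) with $N=p$, and put $\Psi=M\Pi$.

For non-zero $\omega\in\mathcal C$, we have $|H_\omega|_{\max}\le p^{-1/16}\le1/M$. Thus $\|\Pi Y\|_2^2=p\,\Pi_{UU}\le2p/M$. Applying (F5) to $\Pi Y$ gives, with probability $1-o(1)$,

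$$\|\Psi E\Psi\|_2\le CM^{3/2}\delta=o(b).$$

Define

$$A_1=\frac1b(b\Pi+E\Psi)(b\Pi+E\Psi)^T+(b\Pi-\Psi E\Psi),\qquad B_1=(I-\Psi)E(I-\Psi)-2b\Pi .$$

Then $A_1\succeq0$ and $\operatorname{rank}A_1\le2p/M$. Since $M\delta=o(b)$, both matrices have spectral norm at most $2b+o(b)<1$. Thus $(A_1,I+B_1)$ is feasible and $\|A_1\|_q^q\le2p/M$. Expanding the products gives

$$A_1+B_1-E=\frac1bE\Psi^2E,\qquad\Big\|\frac1bE\Psi^2E\Big\|_F\le\frac{M^{3/2}\delta^2\sqrt p}{b}=o(a\sqrt p).$$

To see that $B_1$ is sparse, write

$$(I-\Psi)E(I-\Psi)=\sum_{\omega,\omega'\in\mathcal C\setminus\{0\}}H_{\omega+\mathbf 1}\,\Lambda\,H_{\omega'+\mathbf 1}.$$

The $(u,v)$ entry of a summand vanishes unless $u$ and $v$ agree on the common support of $\omega$ and $\omega'$. Including the entries of $\Pi$, Lemma 3 gives $|B_1|_0\le M^2p^{15/8}$. Since $\|B_1\|_F\le\sqrt p$, (F1) yields $|B_1|_q^q\le p^{2-q/2}/M\le2p/(M\nu)$.

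We also consider the feasible pairs $(E+\delta I,(1-\delta)I)$ and $(0,I+E)$. The three pairs together give

$$\min F\le o(pa^2)+Cp\,\min\Big\{\frac{\lambda_L+\lambda_S/\nu}{M},\ \lambda_L\delta^q,\ \frac{\lambda_S\delta^q}{\nu}\Big\}.$$

The minimum on the right is at most $\kappa/M$, because $M\nu\le1$. Under either condition of Case 1, it is $o(a^2)$. Hence $\min F=o(\|E\|_F^2)$, and every global minimizer has error $(1+o(1))\|E\|_F$. This tends to infinity, which proves the assertion in Case 1.

*Case 2: neither condition holds.*

Use (4) with $r=1$ and $\theta=10(p/n)^\beta$. Then $a\le\theta$ and $\theta\ell^9\to0$. Let

$$Y=\xi+\sqrt{\theta/p}\;\xi_0\mathbf 1+\sqrt{\theta/(2\sqrt m)}\,\begin{pmatrix}\xi'\\\xi'\end{pmatrix},$$

where $\xi\in\mathbb R^p$, $\xi_0\in\mathbb R$ and $\xi'\in\mathbb R^m$ consist of independent uniform signs. Its covariance is $\Sigma$, and its distribution belongs to $\mathcal D_p$ for large $p$. For a fixed symmetric matrix $W$, (F6) and $\|\Sigma\|_2\le2$ give

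$$\langle E,W\rangle\le C\|W\|_F\big(\sqrt{x/n}+x/n\big)\quad\text{with probability at least }1-2e^{-x}. \tag{14}$$

Put $\tau=a\ell^{-10}$. For an integer $j\ge1$, let $\mathcal W_j$ consist of the sums $W=A+B$ of symmetric matrices with

$$\|W\|_F\le3\theta,\qquad\|A\|_F,\|B\|_F\le p,\qquad\|A\|_q^q\le j\tau^q,\qquad|B_{D^c}|_q^q\le j\tau^qp^{1-q/2}.$$

Fix one such representation for each $W$. Split the eigenvalues of $A$ at modulus $\tau$, and the off-diagonal entries of $B$ at modulus $\tau/\sqrt p$. By (F2), $W=K+G+A'+B'$, where

$$\operatorname{rank}K\le j,\qquad|G|_0\le2jp,\qquad\|A'\|_*\le j\tau,\qquad|B'|_1\le j\tau\sqrt p .$$

Record the support of $G$. Round the entries of $G$, and the non-zero eigenvalues and corresponding eigenvectors of $K$, to precision $p^{-C}$. This partitions $\mathcal W_j$ into at most $\exp(Cjp\ell)$ classes, within each of which $K+G$ varies by at most $1/p$ in Frobenius norm. By (6), two members $W,W'$ of one class satisfy

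$$\langle E,W-W'\rangle\le\delta/\sqrt p+4j\tau\delta\le5j\tau\delta .$$

Apply (14) to one member of each class, with $x$ a sufficiently large multiple of $jp\ell$. A union bound shows that, with probability $1-o(1)$,

$$\sup_{W\in\mathcal W_j}\langle E,W\rangle\le C\theta\big(\delta\sqrt j+\delta^2j\big)+5j\tau\delta\quad\text{for all }j\ge1. \tag{15}$$

Suppose that, on this event, some global minimizer has error at most $\theta/10$. Put $A=\widehat L$, $B=\widehat S-I$ and $R=R(A,B)$. Since $0\preceq\widehat L,\widehat S\preceq\widehat\Sigma\preceq3I$, both $A$ and $B$ have Frobenius norm at most $p$. In Case 2, both $\lambda_L$ and $\lambda_S/\nu$ exceed $(a/\ell)^{2-q}$. Therefore $A+B\in\mathcal W_j$ for

$$j=1+\lfloor Ra^{-2}\ell^{2+9q}\rfloor .$$

As $q<2/3$, we have $\delta^2j\le C(a^2\ell+\ell^9R)$ and $j\tau\delta\le C(a^2+R/\ell)$. Inequalities (13) and (15) now give

$$R\le C\theta^2\ell+C\theta\ell^{9/2}\sqrt R+o(1)R .$$

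Hence $R\le C\ell^9\theta^2$. By Lemma 4 and the inequality $2\beta(2-q)>4/3$,

$$\kappa\le C\ell^9\theta^{2-q}=o(a^{4/3}\ell^{-2}),$$

which contradicts Case 2. Every global minimizer therefore has error greater than $\theta/10=(p/n)^\beta$. □

## References

1. Wang, X.; Kong, L.; Wang, L.; Yang, Z. High-dimensional covariance estimation via constrained $L_q$-type regularization. *Mathematics* **2023**, *11*, 1022.
2. Candès, E.J.; Li, X.; Ma, Y.; Wright, J. Robust principal component analysis? *J. ACM* **2011**, *58*, 1–37.
3. Chandrasekaran, V.; Sanghavi, S.; Parrilo, P.A.; Willsky, A.S. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* **2011**, *21*, 572–596.
4. Hsu, D.; Kakade, S.M.; Zhang, T. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory* **2011**, *57*, 7221–7234.
5. Agarwal, A.; Negahban, S.; Wainwright, M.J. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Stat.* **2012**, *40*, 1171–1197.
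6. Luo, X. Recovering model structures from large low rank and sparse covariance matrix estimation. *arXiv* **2011**, arXiv:1111.1133.
7. Rohde, A.; Tsybakov, A.B. Estimation of high-dimensional low-rank matrices. *Ann. Stat.* **2011**, *39*, 887–930.
8. Zhang, C.-H.; Zhang, T. A general theory of concave regularization for high-dimensional sparse estimation problems. *Stat. Sci.* **2012**, *27*, 576–593.
9. Netrapalli, P.; Niranjan, U.N.; Sanghavi, S.; Anandkumar, A.; Jain, P. Non-convex robust PCA. *arXiv* **2014**, arXiv:1410.7660.
10. Sagan, A.; Mitchell, J.E. Provable low rank plus sparse matrix separation via nonconvex regularizers. *arXiv* **2021**, arXiv:2109.12713.
11. Wang, M.; Xu, W.; Tang, A. On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. *IEEE Trans. Inf. Theory* **2011**, *57*, 7255–7278.
12. Tanner, J.; Thompson, A.; Vary, S. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM J. Math. Data Sci.* **2019**, *1*, 537–554.
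13. Alman, J.; Williams, R. Probabilistic rank and matrix rigidity. *arXiv* **2016**, arXiv:1611.05558.
14. Alman, J. Kronecker products, low-depth circuits, and matrix rigidity. *arXiv* **2021**, arXiv:2102.11992.
15. de Wolf, R. Lower bounds on matrix rigidity via a quantum argument. *arXiv* **2005**, arXiv:quant-ph/0505188.
16. Bhatia, R. *Matrix Analysis*; Springer: New York, NY, USA, 1997.
17. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
18. Rudelson, M.; Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **2013**, *18*, no. 82.
19. Cohen, G.; Lempel, A. Linear intersecting codes. *Discrete Math.* **1985**, *56*, 35–43.
20. Cohen, M.B.; Lee, Y.T.; Musco, C.; Musco, C.; Peng, R.; Sidford, A. Uniform sampling for matrix approximation. In Proceedings of Innovations in Theoretical Computer Science, 2015; pp. 181–190.
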